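# Edges versus Regret in Hidden Markov Models for Ordered Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction under logarithmic loss with $k$ experts on a ring, where a switch over distance $\delta$ is charged $-\ln\kappa(\delta)$ nats for a given kernel $\kappa$. We ask how many edges per round an expert hidden Markov model needs in order to compete, when its transition probabilities do not depend on the data and its silent states form no cycles. Every kernel has a model with $O(k)$ edges per round that pays at most twice the charge. For the worst kernel this factor is optimal. For fixed $0<\varepsilon\le1$ and large $k$, factor $2-\varepsilon$ requires $k^{1+\varepsilon^2/8}$ edges per round, and factor one requires $k^2$ up to logarithmic factors, even if one extra nat per switch is allowed. These bounds permit time-varying models with hidden memory and arbitrarily long silent paths. In contrast, a kernel with $d$ modes can be matched to within $\ln2$ nats in total with $dk$ edges per round, up to factors polylogarithmic in $k$ and the time, and this dependence on $d$ is needed in the worst case. The main tool is a decomposition lemma that extends Nechiporuk's method from exact zero patterns to approximation in relative entropy.

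## I. Introduction

A thrifty postal service does not drive each letter to its own address. It throws the letters of a neighbourhood into one sack and ships the sack. A hidden Markov model can save work in the same way, except that its envelopes are blank. Once two pieces of probability mass share a state they share a future, and some of the mail goes astray. This paper works out how much.

The setting is expert tracking [2], [3]. In each round, $k$ experts predict the next outcome, and we combine their predictions. Our regret is the amount by which our codelength exceeds that of a sequence of experts chosen in hindsight. Koolen and de Rooij [1] describe strategies for this task by *expert hidden Markov models* (EHMMs). The running time of such a model is proportional to the number of edges in its diagram, and silent states are used to keep this number small.

For ordered experts they let a kernel $\kappa$ specify the probability of each jump [1, Section IV-F]. The direct diagram has up to $k^2$ edges per round. They avoid this cost in two ways. For general kernels they leave the diagram and use the Fast Fourier Transform (FFT), which takes $O(k\ln k)$ time. For the geometric kernel they find a diagram with $O(k)$ edges [1, Section IV-G]. This raises the question of what small diagrams can do for other kernels, particularly if some additional regret is acceptable.

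Earlier work approaches the question from two sides. On the algorithmic side, Felzenszwalb, Huttenlocher and Kleinberg [4] give fast algorithms for hidden Markov models with several special kernels. Mohri and Yang [5] approximate a prior on expert sequences by a smaller automaton and bound the extra regret by a divergence between the two.

On the side of lower bounds, Nechiporuk [6], Mehlhorn [7] and Pippenger [8] show that a Boolean matrix with many ones but no large all-ones submatrix needs a large network; see [9] for a survey. Grinchuk and Sergeev [10] obtain $\Omega(k^2/\ln^5k)$ edges for a circulant matrix. These results depend on the exact pattern of zeros, so they do not bound regret: a model can fill in all the zeros at an arbitrarily small cost in codelength. Lower bounds for approximation are known in knowledge compilation [11], for a different kind of circuit. We know of no earlier tradeoff between edges and regret for kernels.

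### A. Our Contribution

The regret bound for the kernel model has one term for the timing of the switches and one for the jumps. We ask by what factor the second term must grow when the diagram is small.

1. **Factor two suffices.** Every kernel has an EHMM with at most $47k$ edges per round that at most doubles the jump term (Theorem 4).
2. **No smaller factor does.** For the worst kernel, any fixed factor below two requires polynomially more edges, and factor one requires nearly $k^2$ (Theorem 9). For uniform kernels on a prime number $d$ of points, with $k\ge d^{\lceil\ln d\rceil}$, we find the whole tradeoff. With $gk$ edges, where $47\le g\le d$, the worst such kernel costs $\ln(d/g)$ extra nats per switch, up to $O(\ln\ln d)$ (Theorem 7).
3. **Few modes are cheap.** A kernel with $d$ modes can be matched to within $\ln2$ nats in total, using $O(dk\ln^3k\,\ln(ki))$ edges in round $i$. The factor $dk$ is optimal in the worst case, up to logarithms (Corollary 13).

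The lower bounds concern EHMMs whose transition probabilities do not depend on the data. They do not apply to arbitrary algorithms, as the FFT shows. For factors strictly between one and two, we bound the optimal exponent of $k$ from both sides but do not determine it.

### B. Overview

Section II defines the models and the performance measures. Section III develops the tools for lower bounds. Section IV constructs the models and compares each with a lower bound. Section V treats experts on a line and describes the remaining gap.

## II. Kernels and Hidden Markov Models

Let $\Xi=\mathbb Z_k$ with $k\ge2$. In round $i$, expert $\xi$ predicts with a distribution $P_{\xi,i}$. An expert sequence $\xi^t$ gives the data probability $P_{\xi^t}(x^t)=\prod_iP_{\xi_i,i}(x_i)$. A prior $Q$ on expert sequences defines the code $Q(x^t)=\sum_{\xi^t}Q(\xi^t)P_{\xi^t}(x^t)$, whose regret satisfies

$$\ln\frac{P_{\xi^t}(x^t)}{Q(x^t)}\le-\ln Q(\xi^t).\tag{1}$$

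Equality holds if in every round expert $\xi_i$ gives the outcome probability one and all other experts give it probability zero. This can happen with binary outcomes. So $-\ln Q(\xi^t)$ is exactly the worst-case regret against $\xi^t$, and we may work with priors throughout.

### A. Networks

A *network* is a finite acyclic directed graph with positive edge weights $w(u,v)$. Its vertices are divided into *entries*, which have no incoming edges, *exits*, which have no outgoing edges, and *silent* states. Entries and exits are labelled by experts. The network is *stochastic* if the weights leaving each non-exit sum to one.

If there is one entry and one exit per expert, the network has a *matrix* $T$. Here $T(a,b)$ is the sum, over all paths from $a$ to $b$, of the product of their weights. We add matrices by letting networks share their entries and exits.

An EHMM with horizon $t\ge2$ has $t$ finite layers of productive states, each state labelled by an expert. It has an initial distribution on the first layer, and a stochastic network from each layer to the next. This is the model of [1], unrolled in time as it is for the forward algorithm. If the networks have $E_1,\dots,E_{t-1}$ edges, we call their average the number of *edges per round*.

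Many states in a layer may carry the same label, so the model can have hidden memory. The networks may depend on the round, the horizon and the reference model, but not on the data. We count edges only, and not the work of computing their weights.

### B. The Kernel Model

Fix a distribution $\kappa$ on $\mathbb Z_k$ and a switching rate $0<\alpha\le1$. Under the reference prior $K$, the first expert is uniform. In each later round the expert stays put with probability $1-\alpha$, and otherwise moves by an independent draw from $\kappa$. For a sequence with $m$ blocks, define

$$\operatorname{time}(\xi^t)=\ln k-(m-1)\ln\alpha-(t-m)\ln(1-\alpha),$$

$$\operatorname{jump}(\xi^t)=\sum_{i:\,\xi_{i+1}\ne\xi_i}-\ln\kappa(\xi_{i+1}-\xi_i),$$

where $0\ln0=0$. Then

$$-\ln K(\xi^t)\le\operatorname{time}(\xi^t)+\operatorname{jump}(\xi^t),\tag{2}$$

with equality if $\kappa(0)=0$. This is the kernel interpolation bound of [1] for a fixed rate and a uniform start.

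We may replace the draw from $\kappa$ by a passage through any stochastic network with matrix $T$. This takes $2k$ edges per round besides those of the network, and gives an EHMM $Q_T$ with

$$-\ln Q_T(\xi^t)\le\operatorname{time}(\xi^t)+\sum_{i:\,\xi_{i+1}\ne\xi_i}-\ln T(\xi_i,\xi_{i+1}).\tag{3}$$

### C. Overhead and Factor

We use an additive and a multiplicative measure of performance. The *overhead* of an EHMM $Q$ is

$$\frac{D(K\|Q)}{\alpha(t-1)},$$

where $D$ is the Kullback–Leibler divergence on $\Xi^t$. If $\kappa(0)=0$, the denominator is the expected number of switches. An overhead of $r$ implies, by the equality case of (1), that $Q$ loses at least $r\alpha(t-1)$ nats to $K$ on some individual sequence.

For the second measure, fix $0<\alpha<1$. We say that $E$ edges *achieve factor $\lambda$* for $\kappa$ if, for every horizon, some EHMM with at most $E$ edges per round satisfies

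$$-\ln Q(\xi^t)\le\operatorname{time}(\xi^t)+\lambda\operatorname{jump}(\xi^t)+(m-1)+o(t)\tag{4}$$

uniformly in $\xi^t$. Let $\mathcal E(k,\lambda)$ be the infimum of the $E$ that achieve factor $\lambda$ for every kernel on $\mathbb Z_k$. Our bounds on it will not depend on $\alpha$.

A *$d$-point kernel* is the uniform distribution on a set of $d$ nonzero residues. For such a kernel, the expectation of (4) under $K$ gives

$$\text{overhead}\le(\lambda-1)\ln d+1+o(1)\qquad(t\to\infty).\tag{5}$$

### D. Examples

**Example 1 (Parameter Drift).** The diagram for the geometric kernel in [1] passes mass along two chains of silent states. It has $O(k)$ edges, but its paths have length of order $k$. A lower bound must therefore allow networks of any depth. $\square$

**Example 2 (Sums of Small Steps).** Suppose that the $2^n$ subset sums of $s_1,\dots,s_n$ are distinct in $\mathbb Z_k$. The uniform kernel on these sums has a network with $2nk$ edges, whose $j$th layer adds either $0$ or $s_j$. So a large support alone does not make a kernel expensive. $\square$

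## III. Lower Bounds on the Regret

An *$M$-square* is a set $A\times B\subseteq\Xi^2$ with $|A|=|B|=M$. The sets $A$ and $B$ need not be intervals.

Our first lemma says that a network can treat mass in only two ways. It can spread the mass evenly over squares, or it can direct it to chosen pairs, at the price of one edge for each square that contains such pairs. Charging one square to each edge is the idea behind the Boolean bounds [6]–[8]. To make it work with weights, we apply the subtraction step of the Misra–Gries algorithm for frequent items [12] at every state.

**Lemma 1 (Network Decomposition).** *Start a random walk in a stochastic network with $E$ edges, from any distribution $\nu$ on the entries. Let $J$ be the joint distribution of the labels of its entry and exit. For every integer $2\le M\le k$ we have $J=F+G$, where*

- *$F$ is a nonnegative combination of indicators of $M$-squares, and*
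- *$G\ge0$ vanishes outside a union of $E$ $M$-squares.*

*Proof.* Call a nonnegative vector on $\Xi$ *flat* if it is a nonnegative combination of indicators of $M$-element sets. Call it *thin* if it has fewer than $M$ positive coordinates. Every nonnegative vector is a flat vector plus a thin one. Indeed, as long as there are $M$ positive coordinates, we can pick $M$ of them and subtract the smallest from all $M$.

Let $f_v$ be the distribution of the exit label for a walk started at $v$. For an entry $q$, let $\rho_q$ put mass $\nu(q)$ on the label of $q$. Visit the other vertices in topological order and set

$$\mu_v=\sum_{u\to v}w(u,v)\rho_u.$$

If $v$ is silent, split $\mu_v=\sigma_v+\rho_v$ and $f_v=f'_v+f''_v$, with $\sigma_v,f'_v$ flat and $\rho_v,f''_v$ thin. If $v$ is an exit, put $f''_v=f_v$, which is thin.

We have $J=\sum_{q\text{ entry}}\rho_q\otimes f_q$. Also $f_u=\sum_vw(u,v)f_v$ for every non-exit $u$. Hence

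$$J+\sum_{v\text{ silent}}\rho_v\otimes f_v=\sum_{u\to v}w(u,v)\,\rho_u\otimes f_v=\sum_{v\text{ not an entry}}\mu_v\otimes f_v.$$

Cancelling the sum on the left gives

$$J=\sum_{v\text{ silent}}\sigma_v\otimes f_v+\sum_{v\text{ exit}}\mu_v\otimes f_v.$$

Take $F=\sum_{v\text{ silent}}\sigma_v\otimes f'_v$, which has the required form. Since $\sigma_v\le\mu_v$, the remainder satisfies

$$0\le G\le\sum_{v\text{ not an entry}}\mu_v\otimes f''_v=\sum_{u\to v}w(u,v)\,\rho_u\otimes f''_v.$$

Each of these $E$ terms is a product of two thin vectors, so it is supported in an $M$-square. $\blacksquare$

Spreading mass over a square is wasteful when few of its pairs are possible jumps.

**Definition 2 (Sparse Set).** A set $S\subseteq\mathbb Z_k\setminus\{0\}$ is *$(M,N)$-sparse* if every $M$-square contains at most $N$ pairs $(a,b)$ with $b-a\in S$.

**Theorem 3 (Overhead for Sparse Sets).** *Let $\kappa$ be uniform on an $(M,N)$-sparse set $S$ of size $d$. Suppose that $2\le M\le k$ and $R:=(M^2-M)/N\ge1$. For every switching rate and horizon, every EHMM with at most $E$ edges per round has overhead at least*

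$$\Bigl(1-\frac{EN}{kd}\Bigr)\ln R.$$

*Proof.* We may assume that $D(K\|Q)$ is finite. We first remove the hidden memory. Fix $1\le i<t$, and for a state $q$ in layer $i$ put

$$\nu(q)=\sum_{\xi^i}K(\xi^i)\,Q(q\mid\xi^i).$$

Let $J_i$ be the joint distribution of the entry and exit labels when the $i$th network is started from $\nu$. By the Markov property of $Q$, this is the marginal on $(\xi_i,\xi_{i+1})$ of the distribution $K(\xi^i)Q(\xi_{i+1}\mid\xi^i)$. Let $K_2$ be the corresponding marginal of $K$, which does not depend on $i$. The chain rule and the data processing inequality give

$$D(K\|Q)\ge\sum_{i=1}^{t-1}D(K_2\|J_i).\tag{6}$$

Write $J_i=F+G$ by Lemma 1, and let $C$ be the union of the $E_i$ squares that support $G$. Let $\Gamma=\{(a,b):b-a\in S\}$. Define

$$\psi(a,b)=\begin{cases}R&\text{if }(a,b)\in\Gamma\setminus C,\\1&\text{if }(a,b)\in\Gamma\cap C\text{ or }a=b,\\0&\text{otherwise.}\end{cases}$$

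The sum of $\psi$ over any $M$-square is at most $RN+M=M^2$. Therefore $\sum\psi F\le\sum F$. Since $\psi\le1$ on $C$, we also have $\sum\psi G\le\sum G$. So $\psi J_i$ has total mass at most one, and Gibbs' inequality yields

$$D(K_2\|J_i)\ge\mathbb E_{K_2}[\ln\psi]=K_2(\Gamma\setminus C)\ln R.$$

Each of the $kd$ pairs in $\Gamma$ has probability $\alpha/(kd)$ under $K_2$, and at most $E_iN$ of them lie in $C$. Thus $K_2(\Gamma\setminus C)\ge\alpha(1-E_iN/(kd))$. Substitution in (6) completes the proof. $\blacksquare$

## IV. Convolution Strategies

### A. Arbitrary Kernels

We first build a small network for any kernel. Likely jumps are made accurately. Unlikely jumps are made by whole groups of neighbouring experts at once. Mass moves up a tree, across, and down again, as in the fast multipole method [13]. Here the height at which a jump crosses depends on its probability rather than on its length.

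**Theorem 4 (Tree Model).** *For every kernel $\kappa$ and real $g\ge1$, there is a stochastic network with at most $45gk$ edges whose matrix satisfies*

$$T(a,a+\delta)\ge\kappa(\delta)\min\{1,g\kappa(\delta)\}\qquad\text{for all }a,\delta.$$

*In particular, an EHMM with at most $47k$ edges per round has regret at most $\operatorname{time}(\xi^t)+2\operatorname{jump}(\xi^t)$ against every $\xi^t$.*

*Proof.* Let $L=\lceil\log_2k\rceil$. For $0\le\ell\le L$, the *cells* of level $\ell$ are the nonempty sets $[j2^\ell,(j+1)2^\ell)\cap\{0,\dots,k-1\}$. At each level, all cells but at most one have $2^\ell$ points. An arc that meets four cells contains two of them entirely, as well as further points. So an arc of at most $2^\ell$ points meets at most three cells.

Let $\ell(\delta)$ be the least $\ell$ with $0\le\ell<L$ and $6\cdot2^\ell g\kappa(\delta)\ge1$, or $L$ if there is none. Let $p_\ell$ be the $\kappa$-probability that $\ell(\delta)\ge\ell$.

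Each cell has an up state and a down state. At level zero these are the entries and the exits. We omit up states at levels with $p_\ell=0$. For a cell $I$ of level $\ell$, the transitions are as follows.

- Its up state moves to the up state of its parent with probability $p_{\ell+1}/p_\ell$.
- For each $\delta$ with $\ell(\delta)=\ell$, its up state divides probability $\kappa(\delta)/p_\ell$ equally among the down states of the level-$\ell$ cells that meet $I+\delta$.
- Its down state moves to the down states of its children, in proportion to their sizes.

Parallel edges are merged. A walk from $a$ reaches the up state of level $\ell$ above $a$ with probability $p_\ell$. If $\ell(\delta)=0$, then $T(a,a+\delta)\ge\kappa(\delta)$. If $\ell(\delta)=\ell\ge1$, then minimality gives $3\cdot2^\ell g\kappa(\delta)<1$, and so

$$T(a,a+\delta)\ge\frac{\kappa(\delta)}{3\cdot2^\ell}\ge g\kappa(\delta)^2.$$

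A level $\ell<L$ has at most $2k/2^\ell$ cells, so the two trees have at most $8k$ edges together. A jump with $\ell(\delta)=\ell<L$ contributes at most $6k/2^\ell\le36gk\,\kappa(\delta)$ crossing edges. These sum to at most $36gk$. Level $L$ has at most one crossing edge, so the total is at most $45gk$.

The last claim follows from (3) with $g=1$. $\blacksquare$

### B. Intermezzo: Sparse Sets

To apply Theorem 3 we need sparse sets. We give a small one that is extremely sparse, and a large one that is moderately sparse.

A set of integers is a *$B_h$ set* if distinct multisets of $h$ of its elements have distinct sums. Bose and Chowla [14] proved that for every prime $d$ and every $h\ge2$ there is a $B_h$ set of $d$ elements in $\{1,\dots,d^h-1\}$. The link between such sets and edge-coloured graphs is due to Keevash, Mubayi, Sudakov and Verstraëte [15], and the exponent in the next lemma also follows from work of Janzer [16]. We give a direct proof with an explicit constant.

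**Lemma 5 ($B_h$ Sets Are Sparse).** *A $B_h$ set $S\subseteq\{1,\dots,k-1\}$ is $(M,4hM^{1+1/h})$-sparse for every $M\le k$.*

*Proof.* First let $A$ and $B$ be sets of $M$ integers. Form the bipartite graph that joins $a\in A$ to $b\in B$ when $b-a\in S$, and label that edge $b-a$. Edges at the same vertex have different labels. Suppose there are $n>0$ edges. Repeatedly deleting vertices of degree below $n/(2M)$ leaves a nonempty subgraph with minimum degree $\Delta\ge n/(2M)$.

We claim that $\Delta\le hM^{1/h}$, and may assume $\Delta\ge h$. From a vertex $a\in A$ of the subgraph there are at least $h!\binom{\Delta}{h}$ walks of length $h$ with distinct labels. Such a walk ends at $a+\sum U-\sum V$, where $U$ and $V$ are the sets of labels in odd and even positions.

If two walks have the same endpoint, then $\sum U+\sum V'=\sum U'+\sum V$. Both sides have $h$ terms, so they agree as multisets. As $U$ is disjoint from $V$, this forces $U=U'$ and then $V=V'$. So at most $h!$ walks share an endpoint. All endpoints lie on the same side of the graph, whence $(\Delta/h)^h\le\binom{\Delta}{h}\le M$. This proves the claim, and gives $n\le2hM^{1+1/h}$.

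Now represent residues by $0,\dots,k-1$. Then $b-a\equiv s$ means $b-a=s$ or $(b+k)-a=s$. Apply the integer bound to $(A,B)$ and to $(A,B+k)$. $\blacksquare$

The second construction uses a subsampling argument familiar from the study of random Cayley graphs [17], [18].

**Lemma 6 (Random Sets Are Sparse).** *Let $0<p<1$ and $n=\lceil9\ln k/p\rceil$, and suppose that $M:=n^2\le k$. Then there is an $(M,4pM^2)$-sparse set with at least $pk/4$ elements.*

*Proof.* Put each nonzero residue in $S$ independently with probability $p$. For fixed $a_1,\dots,a_n,b_1,\dots,b_n\in\mathbb Z_k$, let $Z$ be the number of distinct elements of $S$ among the differences $b_j-a_i$. By the Chernoff bound,

$$\Pr(Z>2pn^2)\le e^{-pn^2/3}\le k^{-3n}.$$

There are $k^{2n}$ choices of these points. Moreover, $|S|<p(k-1)/2$ has probability at most $e^{-p(k-1)/8}$, which is below $e^{-2}$ because $k\ge n^2$. So we can fix $S$ with $|S|\ge pk/4$ and with $Z\le2pn^2$ for all choices.

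Let $A\times B$ be an $M$-square in which a fraction $\beta$ of the pairs have their difference in $S$. Draw the $a_i$ from $A$ and the $b_j$ from $B$, uniformly and independently. In expectation, $\beta n^2$ index pairs $(i,j)$ give an element of $S$. Two different index pairs give the same element of $S$ with probability at most $\beta/M$, since the second involves a fresh point. Subtracting these coincidences,

$$2pn^2\ge\mathbb E[Z]\ge\beta n^2-\frac{n^4}{2}\cdot\frac\beta M=\frac{\beta n^2}{2}.$$

Thus $\beta\le4p$. $\blacksquare$

### C. Trading Edges for Regret

We can now show that, on a large ring, the tree model makes nearly the best possible use of every budget.

**Theorem 7 (Tradeoff for $d$-Point Kernels).** *Let $d\ge3$ be prime, $h=\lceil\ln d\rceil$ and $k\ge d^h$. There is a $d$-point kernel such that, for every switching rate, horizon and $g\ge1$, every EHMM with at most $gk$ edges per round has overhead at least*

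$$\ln(d/g)-3\ln h-7.$$

*Conversely, for $g\ge47$, every $d$-point kernel has an EHMM with at most $gk$ edges per round and overhead at most $\max\{0,\ln(47d/g)\}$.*

*Proof.* The converse follows from (2), (3) and Theorem 4 with parameter $g/47$.

For the lower bound, take a Bose–Chowla set. Overhead is nonnegative, so we may assume $d/g>e^7h^3$. Put $M=\lfloor d/(11gh^2)\rfloor$. Then $2\le M\le d$, and so $M^{1/h}\le e$. By Lemma 5 we may take $N=11hM$. With $E=gk$ we obtain

$$\frac{EN}{kd}\le\frac1h,\qquad R=\frac{M-1}{11h}\ge\frac{d}{242gh^3}\ge1.$$

Since $\ln R\le h$, Theorem 3 gives overhead at least $\ln R-1$. Finally, $1+\ln242<7$. $\blacksquare$

Such kernels are common. If $d$ integers are drawn independently and uniformly from $\{1,\dots,k-1\}$, each nontrivial equation between two $h$-fold sums holds with probability at most $1/(k-1)$. So the theorem applies to almost all $d$-point kernels once $k$ is much larger than $d^{2h}$.

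Larger supports force nearly quadratic size.

**Theorem 8 (Kernels with Large Support).** *There are absolute constants $0<c\le1$ and $k_0$ with the following property. Let $k\ge k_0$ and $1\le r\le\frac14\ln k$, and let $d$ be an integer with $1\le d\le cke^{-r}$. There is a $d$-point kernel for which every EHMM with at most*

$$\frac{c\,kd\,e^{-3r}}{r\ln^4k}$$

*edges per round has overhead at least $r$, for every switching rate and horizon.*

*Proof.* Apply Lemma 6 with $p=e^{-r-1}/8$. Then $M=O(e^{2r}\ln^2k)$, which is at most $k$ when $k$ is large. If $c\le1/(32e)$, the resulting set has at least $d$ elements. Any $d$ of them again form an $(M,N)$-sparse set, with $N=4pM^2=O(e^{3r}\ln^4k)$.

We have $R\ge1/(8p)=e^{r+1}$. For small enough $c$ we also have $EN/(kd)\le1/(r+1)$. Theorem 3 now gives overhead at least $r$. $\blacksquare$

We combine these tools to locate the factor at which linear size becomes possible.

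**Theorem 9 (The Factor Two).** *We have $\mathcal E(k,2)\le47k$. For every fixed $1\le\lambda<2$ and all sufficiently large $k$,*

$$\max\Bigl\{k^{1+(2-\lambda)^2/8},\ \frac{c'k^{4/\lambda-2}}{\ln^5k}\Bigr\}\le\mathcal E(k,\lambda)\le49k^{2/\lambda},$$

*where $c'>0$ is an absolute constant.*

*Proof.* The first claim is Theorem 4. For the other upper bound, take $g=k^{2/\lambda-1}$. Let $T$ be the average of the matrix in Theorem 4 and the uniform matrix, which costs $2k$ more edges. If $\kappa(\delta)\ge k^{-1/\lambda}$, then $\min\{1,g\kappa(\delta)\}\ge\kappa(\delta)^{\lambda-1}$. Otherwise $1/k\ge\kappa(\delta)^\lambda$. In both cases $T(a,a+\delta)\ge\kappa(\delta)^\lambda/2$, so (3) implies (4).

For each lower bound we exhibit a $d$-point kernel on which that many edges force, at every horizon,

$$\text{overhead}\ge(\lambda-1)\ln d+4.\tag{7}$$

By (5), this rules out factor $\lambda$.

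For the first lower bound, put $\varepsilon=2-\lambda$ and $h=\lceil4/\varepsilon\rceil-1\ge3$. By Bertrand's postulate there is a prime $d$ between $k^{1/h}/2$ and $k^{1/h}$. Take a Bose–Chowla $B_h$ set of this size, and let

$$g=k^{\varepsilon^2/8},\qquad M=\Bigl\lfloor\Bigl(\frac d{g\ln d}\Bigr)^{h/(h+1)}\Bigr\rfloor,\qquad N=4hM^{1+1/h}.$$

With $E=gk$ we have $EN/(kd)\le4h/\ln d$, which tends to zero as $k$ grows. Also $R=\Theta(M^{1-1/h})$. Lemma 5 and Theorem 3 therefore give overhead at least

$$\Bigl[\Bigl(1-\frac2{h+1}\Bigr)\Bigl(1-\frac{h\varepsilon^2}8\Bigr)-o(1)\Bigr]\ln d.$$

Both factors are at least $1-\varepsilon/2$. Their product is thus at least $\lambda-1+\varepsilon^2/4$, and (7) holds for large $k$.

The second lower bound follows from the first if $\lambda\ge4/3$. Otherwise, apply Theorem 8 with $r=(1-1/\lambda)\ln k+4$ and $d=\lfloor cke^{-r}\rfloor$. For large $k$ we have $r\le\frac14\ln k$. Since $d\le k^{1/\lambda}$, overhead $r$ implies (7). The number of edges in Theorem 8 is at least a constant times $k^2e^{-4r}/\ln^5k$, as required. $\blacksquare$

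In particular, raising the budget from $O(k)$ to $k^{1+o(1)}$ edges per round buys no fixed factor below two. A budget of that order already suffices for the FFT to compute the kernel model exactly.

### D. Kernels with Few Modes

The hard kernels above rise and fall many times. The kernels that motivate [1] instead favour nearby experts. For these we show that the FFT can be drawn as a diagram after all.

The obstacle is that the FFT uses complex weights. Hrubeš [19] showed that a signed computation can be made monotone by adding a large enough positive term to its output. We need a version in which the added term is small. For a real function $\phi$ on $\mathbb Z_n$, write $\phi(\delta)=\sum_\omega\hat\phi(\omega)e^{2\pi\mathrm i\omega\delta/n}$ and $\|\hat\phi\|_1=\sum_\omega|\hat\phi(\omega)|$. The networks in the next two lemmas need not be stochastic.

**Lemma 10 (FFT with Positive Weights).** *Let $n\ge2$ be a power of two, and suppose that $\|\hat\phi\|_1\le1/2$. Then the matrix $1+\phi(b-a)$ has a network with $O(n\ln^2n)$ edges.*

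*Proof.* Take the radix-two FFT circuit, followed by multiplication of frequency $\omega$ by $\hat\phi(\omega)$, followed by the unnormalised inverse FFT. It has $j=2\log_2n+1$ layers and $O(nj)$ edges. For each $a,\omega,b$ there is exactly one path from $a$ through $\omega$ to $b$, and its weights multiply to $\hat\phi(\omega)e^{2\pi\mathrm i\omega(b-a)/n}$.

We store the phase of a path in the state. The convex hull of the $2j$th roots of unity contains the disc of radius $\gamma=\cos(\pi/(2j))$. So for each nonzero weight $w$ there is a distribution $\tau_w$ on at most three of these roots with mean $\gamma w/|w|$.

Replace each vertex $v$ by copies $(v,\zeta)$, one for each root. Replace each edge $u\to v$ of weight $w\ne0$ by the edges

$$(u,\zeta)\to(v,\zeta\zeta')\quad\text{of weight}\quad|w|\,\tau_w(\zeta')/\gamma.$$

Enter at $(a,1)$, and join $(b,\zeta)$ to exit $b$ with weight $1+\operatorname{Re}\zeta$. Omit edges of weight zero. This gives $O(nj^2)$ edges.

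An original path with weights $w_1,\dots,w_j$ now contributes $\gamma^{-j}|w_1\cdots w_j|+\operatorname{Re}(w_1\cdots w_j)$. Summing over $\omega$, the new matrix is

$$\gamma^{-j}\|\hat\phi\|_1+\phi(b-a).$$

As $j\ge3$, we have $\gamma^j\ge1-\pi^2/(8j)\ge1/2$. The constant term is therefore at most one. One further silent state with $2n$ edges supplies the rest. $\blacksquare$

The *variation* of a sequence is the sum of the absolute differences between consecutive terms. On a ring we include the step that closes the cycle.

**Lemma 11 (Slowly Varying Matrices).** *Let $n$ be a power of two, and let $f$ be positive on $\{-n+1,\dots,n-1\}$. If $\ln f$ has variation at most one, then the matrix $(f(b-a))_{0\le a,b<n}$ has a network with $O(n\ln^2(2n))$ edges.*

*Proof.* Scale so that $\min f=1$. Then $f\le e$, and $f$ has variation at most $e$. Put $\theta=(8\log_2(2n))^{-2}$. Working from left to right, cut the domain into maximal intervals on which $f$ has variation at most $\theta$. There are at most $e/\theta$ cuts.

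Let $f_0$ equal the minimum of $f$ on each interval, and put $\phi=f-f_0$. Extend $\phi$ to $\mathbb Z_{2n}$ by $\phi(n)=0$. Then $0\le\phi\le\theta$, and $\phi$ has variation at most $e+e+2\theta\le6$. We treat the two terms of $f=(1+\phi)+(f_0-1)$ separately.

For the first term we follow Zygmund's argument for absolute convergence of Fourier series [20, Chapter VI]. Represent frequencies in $(-n,n]$. For $0\le\ell\le\log_2n$, let $\Omega_\ell=\{\omega:2^{\ell-1}<|\omega|\le2^\ell\}$ and $s=n/2^\ell$. On $\Omega_\ell$ we have $|e^{\pi\mathrm i\omega s/n}-1|^2\ge2$. Parseval's identity gives

$$2\sum_{\omega\in\Omega_\ell}|\hat\phi(\omega)|^2\le\frac1{2n}\sum_\delta|\phi(\delta+s)-\phi(\delta)|^2\le\frac{6s\theta}{2n}=\frac{3\theta}{2^\ell}.$$

Since $|\Omega_\ell|\le2^{\ell+1}$, the Cauchy–Schwarz inequality bounds $\sum_{\Omega_\ell}|\hat\phi|$ by $\sqrt{3\theta}$. Hence

$$\|\hat\phi\|_1\le\theta+\sqrt{3\theta}\,\log_2(2n)<\tfrac12.$$

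Lemma 10 applies on $\mathbb Z_{2n}$, and we keep the first $n$ entries and exits.

The second term is a nonnegative combination of $O(\ln^2(2n))$ indicators of intervals $I$. Each matrix $\mathbf 1[b-a\in I]$ needs only $O(n)$ edges, by the sliding-window method of [21]. Cut the integers into segments of length $|I|$. In each relevant segment, build one rightward and one leftward chain of silent states. Join each state to the exit at its position, if there is one. The window $a+I$ is a suffix of one segment followed by a possibly empty prefix of the next. So at most two edges from $a$ into the chains reach every exit in the window exactly once. $\blacksquare$

**Theorem 12 (Exact Networks).** *If $\kappa$ is positive and $\ln\kappa$ has variation $V$ on $\mathbb Z_k$, then $\kappa(b-a)$ is the matrix of a stochastic network with $O((1+V)k\ln^3k)$ edges.*

*Proof.* Let $n_0<2k$ be the least power of two with $n_0\ge k$, and extend the matrix periodically to $0\le a,b<n_0$. Split it recursively into quarters. Stop at a submatrix when $\ln\kappa$ has variation at most one on its range of differences $b-a$. This always holds for a single element.

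A submatrix of side $n$ has its differences in $(jn-n,jn+n)$ for some integer $j$. At most $n_0/n$ submatrices of that side share a value of $j$. The variation of $\ln\kappa$ on $(-n_0,n_0)$ is at most $4V$, and each step lies in at most two of these ranges. So at most $8Vn_0/n$ submatrices of side $n$ are split, and their quarters have total side length at most $16Vn_0$.

The final submatrices thus have total side length at most $n_0(1+16V\log_2n_0)$. Apply Lemma 11 to each, add the networks, and keep the first $k$ entries and exits. This gives the stated size.

It remains to normalise. Let $z(v)$ be the total weight of the paths from $v$ to the exits, and delete the vertices with $z(v)=0$. Replace $w(u,v)$ by $w(u,v)z(v)/z(u)$. The network is now stochastic. Its matrix is unchanged, because $z=1$ at all entries and exits. $\blacksquare$

We say that $\kappa$ has *at most $d$ modes* if the ring can be divided into at most $2d$ arcs, with consecutive arcs sharing an endpoint, on each of which $\kappa$ is monotone.

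**Corollary 13 (Regret for Kernels with Few Modes).** *For every kernel with at most $d$ modes and every switching rate, there is an EHMM with $O(dk\ln^3k\,\ln(ki))$ edges in round $i$ such that*

$$\ln\frac{K(x^t)}{Q(x^t)}\le\ln2\qquad\text{for all }t\text{ and all data.}$$

*Conversely, there is an absolute constant $c''>0$ such that, for large $k$ and $1\le d\le c''k$, some kernel with at most $d$ modes forces overhead at least one on every EHMM with at most $c''dk/\ln^4k$ edges per round.*

*Proof.* In round $i$, put $\eta_i=(i+1)^{-2}$ and use the kernel $\kappa_i=(1-\eta_i)\kappa+\eta_i/k$. Its values lie between $\eta_i/k$ and one, so $\ln\kappa_i$ has variation at most $2d\ln(k/\eta_i)$. Theorem 12 gives the size.

Each transition between experts has at least $1-\eta_i$ times its probability under $K$. Since $\prod_{i\ge1}(1-\eta_i)=1/2$, we have $Q(\xi^t)\ge K(\xi^t)/2$ for every sequence. This proves the regret bound.

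A $d$-point kernel has at most $d$ modes, so the converse is Theorem 8 with $r=1$. $\blacksquare$

## V. Extensions

### A. Experts on a Line

Theorem 9 also holds for the experts $0,\dots,k-1$ with a kernel on $\mathbb Z$. For the upper bounds, reduce the kernel modulo $k$. This can only increase the probability of each jump, so the ring models satisfy the required guarantees.

For the lower bounds, replace a hard set $S\subseteq\{1,\dots,k-1\}$ by $S\cup(S-k)$. Every possible switch on the ring is then a jump on the line with charge $\ln(2d)$. Factor $\lambda$ on the line would give (5) with $1+\lambda\ln2<3$ in place of the constant one. This still contradicts (7).

### B. Intermediate Factors

The exponents in Theorem 9 agree at $\lambda=1$ and in the limit $\lambda\to2$, but not in between. Theorem 3 reduces closing this gap from below to a question about sets. Suppose that for every fixed $\frac12<\beta<1$ there are sets of $k^{\beta-o(1)}$ residues that are $(M,M^{1+o(1)})$-sparse at $M=\lfloor k^{1-\beta}\rfloor$. Then every factor below $1/\beta$ requires $k^{2\beta-o(1)}$ edges, and the exponent $2/\lambda$ is exact.

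We have not been able to decide whether such sets exist. For random sets, the question is an upper-tail relative of Alon's conjecture on the independence number of sparse random Cayley graphs [17], [18].

## VI. Conclusion

The linear-size diagram that Koolen and de Rooij found for the geometric kernel extends in two directions. Every unimodal kernel has a diagram of nearly linear size with constant total extra regret. Every kernel has a diagram of linear size if the charge for its jumps may be doubled. For the worst kernel this doubling cannot be reduced by any EHMM of nearly linear size, however it uses silent states, hidden memory or knowledge of the time.

Lemma 1 uses no translation invariance. It may therefore also be useful for finding the smallest diagrams for other priors on expert sequences.

## References

[1] W. M. Koolen and S. de Rooij, "Universal codes from switching strategies," *IEEE Trans. Inf. Theory*, vol. 59, 2013. arXiv:1311.6536.

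[2] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[3] V. Vovk, "Derandomizing stochastic prediction strategies," *Machine Learning*, vol. 35, 1999.

[4] P. F. Felzenszwalb, D. P. Huttenlocher and J. M. Kleinberg, "Fast algorithms for large-state-space HMMs with applications to web usage analysis," in *NIPS*, 2003.

[5] M. Mohri and S. Yang, "Online learning with automata-based expert sequences," arXiv:1705.00132, 2017.

[6] E. I. Nechiporuk, "On a Boolean matrix," *Problemy Kibernetiki*, vol. 21, 1969.

[7] K. Mehlhorn, "Some remarks on Boolean sums," *Acta Informatica*, vol. 12, 1979.

[8] N. Pippenger, "On another Boolean matrix," *Theoretical Computer Science*, vol. 11, 1980.

[9] S. Jukna and I. Sergeev, "Complexity of linear Boolean operators," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2013.

[10] M. I. Grinchuk and I. S. Sergeev, "Thin circulant matrices and lower bounds on the complexity of some Boolean operators," *Diskretnyi Analiz i Issledovanie Operatsii*, vol. 18, 2011. arXiv:1701.08557.

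[11] A. de Colnet and S. Mengel, "Lower bounds for approximate knowledge compilation," in *IJCAI*, 2020. arXiv:2011.13721.

[12] J. Misra and D. Gries, "Finding repeated elements," *Science of Computer Programming*, vol. 2, 1982.

[13] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Computational Physics*, vol. 73, 1987.

[14] R. C. Bose and S. Chowla, "Theorems in the additive theory of numbers," *Commentarii Mathematici Helvetici*, vol. 37, 1962/63.

[15] P. Keevash, D. Mubayi, B. Sudakov and J. Verstraëte, "Rainbow Turán problems," *Combinatorics, Probability and Computing*, vol. 16, 2007.

[16] O. Janzer, "Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles," *Israel J. Mathematics*, vol. 253, 2023.

[17] N. Alon, "The chromatic number of random Cayley graphs," *European J. Combinatorics*, vol. 34, 2013.

[18] N. Alon and H. T. Pham, "Random Cayley graphs and random sumsets," arXiv:2509.02561, 2025.

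[19] P. Hrubeš, "On $\epsilon$-sensitive monotone computations," *Computational Complexity*, vol. 29, 2020.

[20] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[21] M. van Herk, "A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels," *Pattern Recognition Letters*, vol. 13, 1992.
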